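# An Erdős Cardinal in Inequational Reasoning with Base-Type Variables over Full Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moss and Icard study inequalities between applicative terms in full type hierarchies over preorders, where constants may be declared monotone or antitone. They exclude variables, because their logic with substitution is incomplete. Their counterexample uses a variable of function type. We ask what happens when the hypotheses contain variables of base type only. For countable signatures and applicative conclusions, a natural seven-rule calculus is complete for such hypotheses if and only if the ω-Erdős cardinal exists. The choice of rules is not the issue: if that cardinal does not exist, then consequence is not compact, and consequence from finitely many hypotheses is $\Pi^1_2$-hard. One base type and one monotone functional suffice for this. We also find the exact hypothesis for signatures of each infinite size, and we give a single finite inference which is valid just in case there is no ω-Erdős cardinal.

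## 1 Introduction

**Between no variables and all variables.** Friedman [8] proved that βη-conversion is complete for equations between typed λ-terms in full set-theoretic hierarchies. This fails in the presence of hypotheses; see Awodey [1]. Moss and Icard [11] work with hierarchies over preorders. Their assertions are inequalities $t\le u$, and a constant may be tagged $f^+$ (monotone) or $f^-$ (antitone). They prove a completeness theorem with hypotheses, for terms without variables over weakly complete preorders. In their Section 2.4 they show that adding variables and substitution gives an incomplete logic. The argument is a diagonalization, and it depends on a hypothesis with a variable of type $\beta\to\beta$.

Many ordinary hypotheses lie between these two cases. Consider
$$x\le \mathsf{succ}\,x,\qquad \mathsf{min}\,x\,y\le x,\qquad K\,x\,y\equiv x,\qquad \mathsf{average}^+(K\,x)\equiv x,$$
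where $\equiv$ abbreviates two inequalities. Constants of higher type occur here, but every variable has base type. We call a set of inequalities between applicative terms a *base-variable theory* if it has this property. Our question is whether reasoning from base-variable theories can be axiomatized.

**What this paper shows.** We write $\models$ for consequence in full structures. We write $\vdash$ for derivability by the five rules of [11] together with substitution and abstraction (Section 2.2). Conclusions are always inequalities between applicative terms, and they may contain variables of any type.

**Theorem 1.1.** The following are equivalent.

1. The ω-Erdős cardinal exists.
2. For base-variable theories $\Gamma$ over countable signatures, $\Gamma\models t\le u$ iff $\Gamma\vdash t\le u$.
3. For finite base-variable theories $\Gamma$, the relation $\Gamma\models t\le u$ is recursively enumerable.
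4. For finite base-variable theories $\Gamma$, the relation $\Gamma\models t\le u$ is $\Sigma^1_2$.
5. Every consequence of a base-variable theory over a countable signature is a consequence of a finite subset.

If these fail, then the relation in (3) is $\Pi^1_2$-hard. This holds already for signatures with one base type in which only one constant takes a function as an argument.

**Theorem 1.2.** Let $\mu$ be an infinite cardinal. For signatures of size at most $\mu$, each of (2) and (5) holds iff some cardinal $\kappa$ satisfies $\kappa\to(\omega)^{<\omega}_\mu$.

So ZFC, if consistent, does not prove the completeness theorem. That theorem does follow from a large cardinal axiom which is compatible with $V=L$.

The reason is that a tag on a functional is a hidden quantifier over all functions. To build a full model we must extend monotone functionals from the definable functions to arbitrary ones. We do this by applying an arbitrary function to a "fresh" variable, and the cardinal supplies a coherent way of choosing such variables. In the other direction, we write hypotheses that make a monotone functional behave like a limit operation. Without the cardinal, that limit must be evaluation at a point, in a Boolean-valued sense. This lets the hypotheses talk about well-foundedness.

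**Related work.** The closest positive result that we know is due to Brown and Smolka [4]. They prove completeness for standard models for the fragment of simple type theory in which quantification and equality occur only at base types. The statement that a functional is monotone is outside that fragment, and Section 5.2 shows that this is what makes the difference. We know of no earlier connection between these calculi and large cardinals.

Several ingredients come from elsewhere. The description of Erdős cardinals by the shift map is Silver's [14], and Lemma 4.1 is a version of it. Shelah [13] and Eklof and Shelah [6] use it for quasi-orders and rigid systems. Applying a function to a fresh variable and then abstracting is the idea behind normalization by evaluation [2]. Our coding of a relation in a poset follows an idea of Feder and Vardi [7]. Our coding of first-order sentences by inequalities is in the spirit of McKenzie's reduction to equations [10]. Lemma 4.7 resembles the Łoś-type theorems on homomorphisms from infinite products (see [3]), where the dividing line is a measurable cardinal.

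### 1.1 Background: preorders and partition relations

We work in ZFC. All preorders are nonempty, and $a\equiv b$ means $a\le b\le a$. Sets of functions carry the pointwise order. We write $\mathrm{const}_a$ for a constant function with value $a$.

The relation $\kappa\to(\omega)^{<\omega}_\mu$ says that every $f:[\kappa]^{<\omega}\to\mu$ has an infinite *homogeneous* set, one on whose finite subsets $f$ depends only on cardinality. The *ω-Erdős cardinal* $\kappa(\omega)$ is the least $\kappa$ satisfying this for $\mu=2$, if there is one. It is inaccessible [9], and its existence relativizes to $L$ [14].

The relations for $\mu=2$ and $\mu=\omega$ are equivalent. Indeed, given $f$ with values in $\omega$, color a set of size $2^n(2i+1)$ according to whether $f$ has value $i$ on its first $n$ elements. A homogeneous set of order type $\omega$ for this coloring is homogeneous for $f$.

A function on a set of ω-sequences is *continuous* if its value at each sequence is determined by a finite initial segment. The *shift* of $z=(z_0,z_1,\dots)$ is $Sz=(z_1,z_2,\dots)$.

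## 2 Syntax and Semantics

### 2.1 Terms and full structures

Types are generated from base types $\beta$ by $\to$. A *signature* consists of base types and typed constants. A constant of function type may be tagged $+$, or $-$, or both. The *size* of a signature counts its base types and its constants. (In [11] the constants are also preordered. As noted there, this order can be moved into the hypotheses.)

Terms are the simply typed λ-terms over the signature. A term is *applicative* if it has no abstractions. Other terms will occur only inside derivations.

A *full structure* $\mathcal M$ has a preorder $P_\beta$ for each base type, and $P_{\sigma\to\tau}$ is the set of all functions from $P_\sigma$ to $P_\tau$. It interprets each constant $f:\sigma$ by some $[\![f]\!]\in P_\sigma$. This function must be monotone if $f^+$ and antitone if $f^-$. An inequality between terms of the same type is *true* in $\mathcal M$ if it holds under every valuation of the variables. We write $\Gamma\models t\le u$ if $t\le u$ is true in every full model of $\Gamma$.

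### 2.2 Proof system

In derivations we identify βη-convertible terms. The free variables of a term are those of its normal form. The rules are
$$\frac{}{t\le t}\,(\text{refl})\qquad \frac{s\le t\quad t\le u}{s\le u}\,(\text{trans})\qquad \frac{s\le t}{su\le tu}\,(\text{point})$$
$$\frac{f^+\quad t\le u}{ft\le fu}\,(\text{mono})\qquad \frac{f^-\quad t\le u}{fu\le ft}\,(\text{anti})$$
$$\frac{t\le u}{\pi t\le \pi u}\,(\text{subst})\qquad \frac{t\le u}{\lambda x.t\le\lambda x.u}\,(\text{abs}).$$
Here $\pi$ is any type-preserving substitution. Each rule preserves truth in a full structure, so $\Gamma\vdash t\le u$ implies $\Gamma\models t\le u$.

**Example 2.1.** Assume $fx\le h(kx)$ and $gx\le h(kx)$, and let $\varphi^+\le\psi^-$ be functionals. Put $m=\lambda x.h(kx)$. Then (abs) gives $f\le m$ and $g\le m$. Hence $\varphi f\le\varphi m\le\psi m\le\psi g$.

### 2.3 A construction lemma

**Definition 2.2.** An *applicative structure* $\mathcal A$ consists of preorders $A_\sigma$, application maps $A_{\sigma\to\tau}\times A_\sigma\to A_\tau$ which are monotone in the first argument, and elements $f^{\mathcal A}$ interpreting the constants. We require $b\mapsto f^{\mathcal A}b$ to be monotone if $f^+$ and antitone if $f^-$. Truth of inequalities between applicative terms is defined as before.

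The structure is *split* if for all $\sigma,\tau$ there is a monotone map $R:(A_\tau)^{A_\sigma}\to A_{\sigma\to\tau}$ such that $R(b\mapsto ab)=a$ for all $a\in A_{\sigma\to\tau}$.

**Lemma 2.3.** Let $\mathcal A$ be split. Then there is a full structure $\mathcal M$ with the same base preorders and the following property. Every inequality between applicative terms that is true in $\mathcal M$ is true in $\mathcal A$, and the converse holds when all its variables have base type.

*Proof.* We define $j_\sigma:A_\sigma\to P_\sigma$ and $r_\sigma:P_\sigma\to A_\sigma$ by recursion on types. At base types both are the identity. At function types,
$$j(a)(x)=j_\tau(a\,r_\sigma(x)),\qquad r(F)=R(r_\tau\circ F\circ j_\sigma).$$
By induction both maps are monotone. Also by induction,
$$r(j(a))=R\big(b\mapsto r_\tau j_\tau(a\,r_\sigma j_\sigma(b))\big)=R(b\mapsto ab)=a.$$
Thus $j$ reflects the order, and $j(a)(j(b))=j(ab)$.

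Put $[\![f]\!]=j(f^{\mathcal A})$. At a function type this is the composite of $r_\sigma$, the map $b\mapsto f^{\mathcal A}b$, and $j_\tau$. So the tags are respected.

If an applicative term has value $a$ under a valuation $\nu$ in $\mathcal A$, then it has value $j(a)$ under $j\circ\nu$ in $\mathcal M$. Hence an inequality holds under $\nu$ iff it holds under $j\circ\nu$. Finally, every valuation of base-type variables in $\mathcal M$ has the form $j\circ\nu$. ∎

## 3 Completeness from an Erdős Cardinal

Throughout this section $\mu$ is infinite and $\kappa\to(\omega)^{<\omega}_\mu$. In particular, $\kappa>\mu$.

### 3.1 Almost all sequences

Let $\Omega$ be the set of strictly increasing ω-sequences in $\kappa$. A subset of $\Omega$ is *large* if, for some $f:[\kappa]^{<\omega}\to\mu$, it contains every sequence whose range is homogeneous for $f$. "Almost all" refers to large sets.

**Lemma 3.1.**

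1. The large sets form a proper filter.
2. If $Z_\alpha$ is large for every $\alpha<\kappa$, then $Sy\in Z_{y_0}$ for almost all $y$.
3. If $c$ is continuous on $\Omega$ and has at most $\mu$ values, then for almost all $y$, the function $c$ is constant on the infinite subsequences of $y$.
4. If $d:\Omega\to[\kappa]^{<\omega}$ is continuous, then $y_0\notin d(Sy)$ for almost all $y$.

*Proof.* (1) Two colorings can be combined into one, since $\mu\cdot\mu=\mu$. The partition relation says that large sets are nonempty.

(2) Let $f_\alpha$ witness that $Z_\alpha$ is large. Put $f(\{\alpha\}\cup w)=f_\alpha(w)$ when $\alpha$ is below all elements of $w$. If $y$ is homogeneous for $f$, then $Sy$ is homogeneous for $f_{y_0}$.

(3) Give a finite set $w$ the color $i$ if $c$ has value $i$ on all sequences beginning with $w$. If there is no such $i$, give $w$ an extra color. Let $y$ be homogeneous, and let $i=c(y)$. For some $n$, the first $n$ terms of $y$ form a set of color $i$. Then so do any $n$ terms of $y$.

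(4) Let $c(y)$ be the position of $y_0$ in the increasing list of $d(Sy)$, or $\infty$ if $y_0\notin d(Sy)$. This is continuous. By (3), for almost all $y$ it has the same value on $y$, on $(y_0,y_2,y_3,\dots)$, and on $(y_1,y_2,y_3,\dots)$. The last two sequences have the same shift. So a finite value would give $y_0=y_1$. ∎

### 3.2 Completeness theorem

**Theorem 3.2.** Assume $\kappa\to(\omega)^{<\omega}_\mu$, and let $\Gamma$ be a base-variable theory over a signature of size at most $\mu$. Then $\Gamma$ has a full model, with base preorders of size at most $2^\kappa$, in which the true inequalities between applicative terms are exactly those derivable from $\Gamma$.

*Proof.* For each type $\sigma$, take variables $v^\sigma_\alpha$ for $\alpha<\kappa$, and one further variable $\Box^\sigma$. Derivations are finite, so enlarging the stock of variables does not affect derivability. Let $T_\sigma$ be the set of terms of type $\sigma$, up to βη-conversion.

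For a finite set $W$ of variables, let $\pi_W$ be the substitution that fixes the members of $W$ and sends every other variable to the $\Box$ of its type. It takes at most $\mu$ values on $T_\sigma$, and it commutes with application. For $v=v^\sigma_\alpha$ we have
$$\pi_W(\lambda v.t)=\lambda v.\,\pi_{W\cup\{v\}}t.\tag{3.1}$$

**The applicative structure.** For continuous $a,b:\Omega\to T_\sigma$, define:

- $a\sim b$ iff for every finite $W$, we have $\pi_Wa(y)=\pi_Wb(y)$ for almost all $y$;
- $a\preceq b$ iff for every finite $W$, we have $\Gamma\vdash\pi_Wa(y)\le\pi_Wb(y)$ for almost all $y$.

Then $\sim$ is an equivalence relation contained in the preorder $\preceq$. Let $A_\sigma$ be the set of $\sim$-classes $[a]$, preordered by $\preceq$. A continuous function is determined by a partial map on finite sequences, so $|A_\sigma|\le2^\kappa$.

Define application pointwise, and interpret each constant $f$ by $[\mathrm{const}_f]$. Application respects $\sim$. By (point), (mono), and (anti), we obtain an applicative structure $\mathcal A$.

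**The inequalities true in $\mathcal A$.** Under a valuation $x\mapsto[a_x]$, the value of an applicative term $t$ is represented by the function whose value at $y$ is $t$ with each $x$ replaced by $a_x(y)$. So by (subst), every derivable inequality between applicative terms is true in $\mathcal A$.

Conversely, suppose that $t\le u$ is true in $\mathcal A$. Use the valuation $x\mapsto[\mathrm{const}_x]$, and let $W$ contain the variables of $t$ and $u$. Since large sets are nonempty, $\Gamma\vdash t\le u$.

**The structure is split.** Fix $\sigma$ and $\tau$, and write $v_\alpha$ for $v^\sigma_\alpha$. Given any function $F:A_\sigma\to A_\tau$, choose for each $\alpha$ a representative $F_\alpha$ of $F([\mathrm{const}_{v_\alpha}])$. Let $R(F)$ be the class of the continuous function
$$y\ \longmapsto\ \lambda v_{y_0}.\,F_{y_0}(Sy).\tag{3.2}$$

Suppose that $F\le G$ pointwise, and fix $W$. For each $\alpha$, the set
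$$Z_\alpha=\{z:\ \Gamma\vdash\pi_{W\cup\{v_\alpha\}}F_\alpha(z)\le\pi_{W\cup\{v_\alpha\}}G_\alpha(z)\}$$
is large. By Lemma 3.1(2), $Sy\in Z_{y_0}$ for almost all $y$. For such $y$, (abs) and (3.1) give
$$\Gamma\vdash\pi_W\big(\lambda v_{y_0}.F_{y_0}(Sy)\big)\le\pi_W\big(\lambda v_{y_0}.G_{y_0}(Sy)\big).$$
The same argument, with equality in place of derivable inequality, shows that $R(F)$ does not depend on the representatives. So $R$ is well defined and monotone.

Now let $F$ be application of $[a]$. We may take $F_\alpha(z)=a(z)v_\alpha$. Then (3.2) becomes $y\mapsto\lambda v_{y_0}.\,a(Sy)v_{y_0}$. Apply Lemma 3.1(4) to
$$d(z)=\{\alpha: v_\alpha\text{ is free in }a(z)\}.$$
For almost all $y$, the variable $v_{y_0}$ is not free in $a(Sy)$, and so the value of (3.2) is $a(Sy)$ by η-conversion. Lemma 3.1(3), applied to each $\pi_W\circ a$, gives $a\circ S\sim a$. Hence $R(F)=[a]$.

Let $\mathcal M$ be given by Lemma 2.3. It satisfies $\Gamma$, because $\Gamma$ is a base-variable theory. An inequality between applicative terms that is true in $\mathcal M$ is true in $\mathcal A$, and hence derivable. The converse is soundness. ∎

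## 4 Incompleteness without an Erdős Cardinal

### 4.1 A lemma on shifts

The following is essentially due to Silver [14]. We prove the form that we need.

**Lemma 4.1.** Let $\mu$ be infinite, and suppose that $|X|\not\to(\omega)^{<\omega}_\mu$. Then there is a continuous $c:X^\omega\to\mu$ such that $c(z)\ne c(Sz)$ whenever $z_0\ne z_1$.

*Proof.* We may assume that $X$ is a cardinal. Let $f:[X]^{<\omega}\to\mu$ have no infinite homogeneous set. For a tuple $\bar a$, write $f(\bar a)$ for the color of its set of entries. Expand $(X,<)$ by the relations $f(\bar a)=f(\bar b)$ between $n$-tuples, for all $n$, and by Skolem functions. The language is countable.

A *test* is a function on $X^\omega$ of one of two kinds:

- the truth value of a formula at $(z_0,\dots,z_n)$;
- the color $f(t_1(z),\dots,t_m(z))$, for terms $t_1,\dots,t_m$.

Tests are continuous. List them as $T_0,T_1,\dots$.

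We claim that if $z_0\ne z_1$, then some test distinguishes $z$ from $Sz$. Suppose not, and let $H$ be the Skolem hull of the entries of $z$. Then $i(t(z))=t(Sz)$ defines an elementary embedding $i:H\to H$. It satisfies $f(i\bar a)=f(\bar a)$, and it moves $z_0$. Let $\gamma_0$ be the least element moved, and put $\gamma_m=i^m(\gamma_0)$. This sequence is strictly increasing.

For every tuple $\bar b$ from $H$, and for tuples $\bar a$ of any fixed length, $H$ satisfies
$$\forall\bar a<\gamma_0\ \big[f(\bar a,\bar b)=f(\bar a,i\bar b)\big].$$
Applying $i^m$, we see that $H$ satisfies
$$\forall\bar a<\gamma_m\ \big[f(\bar a,i^m\bar b)=f(\bar a,i^{m+1}\bar b)\big].$$
Thus the color of a finite set of $\gamma$'s is unchanged when all indices $\ge m$ are raised by one. Every $n$-element set of indices is obtained from $\{0,\dots,n-1\}$ by such moves. So $\{\gamma_m:m<\omega\}$ is homogeneous, a contradiction.

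If $z_0=z_1$, put $c(z)=*$. Otherwise put $c(z)=(k,T_k(z))$, where $k$ is least with $T_k(z)\ne T_k(Sz)$. This function is continuous and has at most $\mu$ values. In the second case, $c(z)=c(Sz)$ would give $T_k(z)=T_k(Sz)$. ∎

### 4.2 Translating second-order sentences

We consider second-order sentences with equality, a binary relation symbol $\in$, and countably many individual constants. Their second-order quantifiers range over binary relations. A *general model* specifies a family of binary relations as the range of these quantifiers; we impose no closure conditions. The model is *standard* if the family contains all binary relations. It is *anchored* if the family contains a strict well-ordering of the domain. Here we mean an actual well-ordering, not just a relation which the model takes to be one.

Our theories have one base type $\beta$ and constants $0,1:\beta$. A full structure is *nontrivial* if $1\not\le0$. For uncountable $\mu$, let $\Delta_\mu$ consist of the inequalities
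$$1\le (k_\xi\approx k_\eta)\supset0\qquad(\xi<\eta<\mu),$$
where the $k_\xi:\beta$ are new constants, and $\approx$ and $\supset$ are introduced below. Let $\Delta_\omega$ be empty.

**Proposition 4.2.** There are finite base-variable theories $\Gamma_0$ and $\Gamma_\theta$, the latter computable from the sentence $\theta$, with the following properties. For a set $\Theta$ of sentences, put $\Gamma_\Theta=\Gamma_0\cup\bigcup_{\theta\in\Theta}\Gamma_\theta$.

1. If $\Theta$ has an infinite standard model, then $\Gamma_\Theta$ has a nontrivial full model whose base is an infinite poset with top and bottom. This model can be expanded to satisfy any finite part of any $\Delta_\mu$.
2. If $\Gamma_\Theta\cup\Delta_\mu$ has a nontrivial full model with $|P_\beta|\not\to(\omega)^{<\omega}_\mu$, then $\Theta$ has an anchored general model.

We define the theories now, and prove the proposition in Sections 4.3–4.5.

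**The signature.** Let $L$ be a first-order language with equality symbol $\approx$ and the following further symbols:

- binary relation symbols $\sqsubseteq$ and $\in$, and a unary relation symbol $N$;
- a binary function symbol $\mathsf{app}$, and unary function symbols $\mathsf{in}$, $\mathsf{out}$, $\mathsf{succ}$;
- the constant $1$, the individual constants of our second-order sentences, and *markers* $\ell_k,\ell'_k,u_k,u'_k$ for $0\le k\le5$;
- Skolem function symbols, as needed below.

Each $n$-ary symbol of $L$, including $\approx$, becomes a constant of type $\beta\to\cdots\to\beta$ with $n$ arguments. We add
$$0:\beta,\qquad {\supset},\,K:\beta\to\beta\to\beta,\qquad \rho:(\beta\to\beta)\to\beta.$$
The only tags are
$$\supset^-,\qquad\sqsubseteq^-,\qquad\mathsf{app}^+,\qquad\rho^+.$$
For the infix symbols, the tag concerns the left argument.

Define the other connectives from $\supset$ and the falsum $0$. A quantifier-free formula of $L$ is then a term of type $\beta$. To *assert* a term $t$ is to adopt the inequality $1\le t$. To assert a first-order sentence is to Skolemize it with new symbols and assert its matrix. We always also assert the equality axioms for the symbols of $L$ that we use.

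We need four abbreviations:
$$\begin{aligned}
e\cdot y&:=\mathsf{out}(\mathsf{app}\,e\,y),\\
Q(x_1,x_2,x_3,x_4)&:=(x_1\approx x_2)\supset(x_3\approx x_4),\\
\mathrm{Lay}_k(z)&:=\ell_k\sqsubseteq z\wedge\ell'_k\sqsubseteq z\wedge z\sqsubseteq u_k\wedge z\sqsubseteq u'_k,\\
\chi(\bar y,\bar z,w)&:=\mathrm{Lay}_5(w)\wedge\textstyle\bigwedge_{i=1}^4\big(\mathrm{Lay}_0(y_i)\wedge\mathrm{Lay}_i(z_i)\wedge y_i\sqsubseteq z_i\wedge w\sqsubseteq z_i\big).
\end{aligned}$$
Note that $\chi$ is a conjunction of $\sqsubseteq$-atoms between variables and markers.

**The theory $\Gamma_0$.** It consists of five groups.

- **(G1)** The inequality $(1\supset x)\le x$, the assertion of $x\leftrightarrow(x\approx1)$, and the assertions of Church's propositional axioms [5]:
$$x\supset(y\supset x),\qquad (x\supset(y\supset z))\supset((x\supset y)\supset(x\supset z)),\qquad((x\supset0)\supset0)\supset x.$$
- **(G2)** The inequalities $1\le(x\sqsubseteq x)$ and $x\le((x\sqsubseteq y)\supset y)$.
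- **(G3)** $Kxy\equiv x$, $\ \mathsf{app}(\rho(Kx))\,y\equiv x$, and the assertion of $Ny\supset((\rho\,\mathsf{in})\cdot y\approx y)$.
- **(G4)** The assertions that $\sqsubseteq$ is antisymmetric, that $\mathsf{succ}$ is injective and omits $1$, that $N$ is nonempty, and that $\forall x\,(\mathsf{out}(\mathsf{in}\,x)\approx x)$.
- **(G5)** The assertions of
$$\forall\bar x\,\exists\bar z\,w\,\big(Q(\bar x)\supset\chi(\mathsf{in}\,\bar x,\bar z,w)\big)\qquad\text{and}\qquad\forall\bar y\,\bar z\,w\,\big(\chi(\bar y,\bar z,w)\supset Q(\mathsf{out}\,\bar y)\big).$$
Here $\mathsf{in}$ and $\mathsf{out}$ are applied to each entry of a tuple.

**The theory $\Gamma_\theta$.** Translate $\theta$ into a sentence $\theta^*$ of $L$ as follows. Relativize the individual quantifiers to $N$. Replace each relation variable $X$ by an unrestricted individual variable $e$, and replace $X(y,y')$ by $(e\cdot y)\cdot y'\approx1$. Finally, add that the individual constants of $\theta$ lie in $N$. The theory $\Gamma_\theta$ asserts $\theta^*$.

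An $L$-structure with $N$ nonempty which satisfies $\theta^*$ thus yields a general model of $\theta$. Its domain is $N$, and its relations are those coded by elements $e$.

### 4.3 Full models from standard models

*Proof of Proposition 4.2(1).* Let $N$ be the domain of an infinite standard model of $\Theta$, and let $A$ be a set of size $2^{|N|}$. We build a poset $D$ from six disjoint *layers*:
$$D_0=A,\qquad D_i=A\times\{i\}\ \ (1\le i\le4),\qquad D_5=\{\bar a\in A^4: a_1=a_2\text{ implies }a_3=a_4\}.$$
For $1\le i\le 4$, put $a<(a,i)$ for $a\in D_0$, and $\bar a<(a_i,i)$ for $\bar a\in D_5$. For each $k$, add new elements $\ell_k,\ell'_k$ below all of $D_k$, and new elements $u_k,u'_k$ above all of $D_k$. Add a top and a bottom, and take the generated partial order.

Each layer is an antichain. Moreover, $\mathrm{Lay}_k$ defines $D_k$. For an element above two lower markers and below two upper markers must belong to a layer. It then lies between two members of $D_k$, and so it equals both. It follows that
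$$D\models\exists\bar z\,w\,\chi(\bar y,\bar z,w)\quad\text{iff}\quad\bar y\in D_5.\tag{4.1}$$

Let $I$ be a set of size $|N|$, and take $P_\beta=P=D^I$. Then $|P|=|A|$. Fix a bijection $\iota:P\to A$ and an index $i_0\in I$. Identify $N$ with a subset of $P$, and fix a map $\nu:P\to N$ which is the identity on $N$. Since $|I\times N|=|I|$, there is an order isomorphism $h:P\to P^N$.

We interpret the constants as follows.

- $1$ is the top and $0$ is the bottom.
- $a\supset b$ is $b$ if $a=1$, and is $1$ otherwise.
- The relation symbols are characteristic functions with values $1$ and $0$. The symbol $\approx$ denotes identity, and $\sqsubseteq$ denotes the order of $P$. The symbols $N$ and $\in$, and the individual constants, come from the standard model.
- $Kab=a$, and $\mathsf{succ}$ is any injection omitting $1$.
- Each marker is the corresponding constant function in $D^I$, and $\mathsf{in}(a)=\mathrm{const}_{\iota a}$.
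- $\mathsf{out}(z)=\iota^{-1}(z(i_0))$ if $z(i_0)\in D_0$, and $\mathsf{out}(z)=1$ otherwise.
- $\mathsf{app}\,e\,y=h(e)(\nu y)$ and $\rho(f)=h^{-1}(f|_N)$.

The four tags are respected. Call an element *true* if it is $1$. Then $\supset$ is classical implication, and a quantifier-free formula holds iff its term has value $1$. So the assertions of true first-order sentences are satisfied, once we choose Skolem functions.

Groups (G1), (G2), and (G4) are now immediate. Group (G3) follows from $\mathsf{app}(\rho f)\,y=f(\nu y)$. Group (G5) follows from (4.1), because the diagonal map $D\to P$ and the projection $P\to D$ at $i_0$ are monotone and preserve the markers.

Every function $f:N\to P$ has the form $y\mapsto e\cdot y$; take $e=h^{-1}(\mathsf{in}\circ f)$. Using this twice, we see that every binary relation on $N$ is coded. Hence $\theta^*$ holds for all $\theta\in\Theta$. For a finite part of $\Delta_\mu$, give the constants that occur in it distinct values. ∎

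### 4.4 Boolean values in an arbitrary full model

Fix a nontrivial full model of $\Gamma_\Theta$, with base preorder $P$. We use the same notation for constants and their interpretations. Call $a\in P$ *designated* if $1\le a$.

If $a$ and $a\supset b$ are designated, then
$$1\le(a\supset b)\le(1\supset b)\le b.$$
So the designated elements are closed under modus ponens. By (G1), they include all values of propositional tautologies. Identify $a$ and $b$ when $a\leftrightarrow b$ is designated. The Lindenbaum–Tarski construction then gives a Boolean algebra $\mathbb B$ and a surjection $a\mapsto|a|$ from $P$ onto $\mathbb B$ which commutes with the connectives. We have $|a|=\top$ iff $a$ is designated. Also $|0|=\bot\ne\top$ and $|a\approx1|=|a|$.

**Lemma 4.3.** $a\le b$ iff $a\sqsubseteq b$ is designated.

*Proof.* If $a\le b$, then $1\le(b\sqsubseteq b)\le(a\sqsubseteq b)$. If $1\le(a\sqsubseteq b)$, then $a\le((a\sqsubseteq b)\supset b)\le(1\supset b)\le b$. ∎

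Write $a\simeq b$ if $|a\approx b|=\top$. Write $Q^*(a_1,a_2,a_3,a_4)$ if $Q(\bar a)$ is designated, that is, if $|a_1\approx a_2|\le|a_3\approx a_4|$. By the equality axioms, $\simeq$ is an equivalence relation and $Q^*$ is invariant under it.

**Definition 4.4.** A map $\Psi:P^P\to P$ is a *limit* if it has these two properties:

- $\Psi(\mathrm{const}_a)\simeq a$ for all $a$;
- if $Q^*(f_1x,\dots,f_4x)$ for all $x\in P$, then $Q^*(\Psi f_1,\dots,\Psi f_4)$.

For $f\in P^P$ and $y\in P$, put
$$\mathrm{code}(f)=\rho(\mathsf{in}\circ f),\qquad\Psi_y(f)=\mathrm{code}(f)\cdot y.$$

**Lemma 4.5.** Each $\Psi_y$ is a limit, and $|Ny|\le|\Psi_y(\mathrm{id})\approx y|$.

*Proof.* Let $\Phi(g)=\mathsf{app}(\rho g)\,y$, so that $\Psi_y(f)=\mathsf{out}(\Phi(\mathsf{in}\circ f))$. The tags make $\Phi$ monotone. By (G3), $Ka\equiv\mathrm{const}_a$, and therefore
$$\Phi(\mathrm{const}_a)\equiv\Phi(Ka)\equiv a.$$
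By Lemma 4.3 and antisymmetry, $\equiv$ implies $\simeq$. So $\Psi_y(\mathrm{const}_a)\simeq\mathsf{out}(\mathsf{in}\,a)\simeq a$.

Suppose that $Q^*(f_1x,\dots,f_4x)$ for all $x$. The first part of (G5) gives functions $g_1,\dots,g_5\in P^P$ such that
$$\chi\big(\mathsf{in}(f_1x),\dots,\mathsf{in}(f_4x),\,g_1x,\dots,g_4x,\,g_5x\big)$$
is designated for all $x$. By Lemma 4.3, this amounts to a list of pointwise inequalities among the functions $\mathsf{in}\circ f_i$, the functions $g_i$, and the constant functions at the markers. The map $\Phi$ preserves these inequalities, and it fixes the markers up to $\equiv$. By Lemma 4.3 again,
$$\chi\big(\Phi(\mathsf{in}\circ f_1),\dots,\Phi(\mathsf{in}\circ f_4),\,\Phi g_1,\dots,\Phi g_4,\,\Phi g_5\big)$$
is designated. The second part of (G5) gives $Q^*(\Psi_yf_1,\dots,\Psi_yf_4)$.

The last assertion is part of (G3), since $\mathrm{code}(\mathrm{id})=\rho\,\mathsf{in}$. ∎

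### 4.5 The Concentration Lemma

We first iterate a limit $\Psi$ along sequences. For continuous $g:P^\omega\to P$, put $g_x(z)=g(x,z_0,z_1,\dots)$. Consider the tree of finite sequences on whose extensions $g$ is not constant. It is well-founded, by continuity. If $g$ is not constant, then each $g_x$ has a tree of smaller rank, the empty tree counting as smallest. So we may define $\widehat g\in P$ by recursion:
$$\widehat g=a\ \text{ if } g=\mathrm{const}_a,\qquad\qquad \widehat g=\Psi(x\mapsto\widehat{g_x})\ \text{ otherwise}.$$

**Lemma 4.6.** For continuous functions $P^\omega\to P$, the following hold.

1. $\widehat g\simeq\Psi(x\mapsto\widehat{g_x})$.
2. $\widehat{g\circ S}\simeq\widehat g$.
3. If $Q^*(g^1z,\dots,g^4z)$ for all $z$, then $Q^*(\widehat{g^1},\dots,\widehat{g^4})$.

*Proof.* Part (1) needs checking only for constant $g$, where it is the first property of a limit. Part (2) follows from (1), because $(g\circ S)_x=g$ for all $x$. Part (3) is an induction on the largest of the four ranks. It is trivial if all four functions are constant. Otherwise, apply the induction hypothesis to $g^1_x,\dots,g^4_x$ for each $x$, and then use (1) and the second property of a limit. ∎

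**Lemma 4.7 (Concentration Lemma).** Suppose that $|P|\not\to(\omega)^{<\omega}_\mu$, and that $P$ has elements $k_\xi$ for $\xi<\mu$ with $|k_\xi\approx k_\eta|=\bot$ whenever $\xi\ne\eta$. Then for every limit $\Psi$ there are elements $b_x\in\mathbb B$, for $x\in P$, such that
$$\bigvee_{x\in P}b_x=\top,\qquad\text{and}\qquad b_x\le|\Psi(f)\approx f(x)|\ \text{ for all }f\in P^P.$$

*Proof.* Let $\delta_x(x')$ be $1$ if $x'=x$, and $0$ otherwise. Put $b_x=|\Psi(\delta_x)\approx1|$. Since $|0\approx1|=\bot$, we have $Q^*(\delta_x(x'),1,f(x'),f(x))$ for all $x'$. Applying $\Psi$ in the variable $x'$ gives $b_x\le|\Psi(f)\approx f(x)|$.

It remains to compute the join. Take $c:P^\omega\to\mu$ from Lemma 4.1, and define continuous functions
$$g(z)=k_{c(z)},\qquad\varepsilon(z)=\delta_{z_0}(z_1).$$
For every $z$ we have $Q^*(g(z),g(Sz),\varepsilon(z),1)$. Indeed, if $z_0\ne z_1$ then the first equation has value $\bot$, and if $z_0=z_1$ then the second has value $\top$. By Lemma 4.6(3), $Q^*(\widehat g,\widehat{g\circ S},\widehat\varepsilon,1)$. By Lemma 4.6(2), it follows that $\widehat\varepsilon\simeq1$.

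Two uses of Lemma 4.6(1) give
$$\widehat{\varepsilon_x}\simeq\Psi(\delta_x),\qquad\widehat\varepsilon\simeq\Psi(x\mapsto\widehat{\varepsilon_x}).$$
Let $|a|$ be any upper bound of all the $b_x$. Then $Q^*(\widehat{\varepsilon_x},1,a,1)$ for all $x$. Applying $\Psi$ gives $Q^*(\widehat\varepsilon,1,a,1)$. Since $\widehat\varepsilon\simeq1$, we conclude that $|a|=\top$. ∎

*Proof of Proposition 4.2(2).* The elements $k_\xi$ required by Lemma 4.7 are supplied by $\Delta_\mu$ when $\mu$ is uncountable. When $\mu=\omega$, take $k_n=\mathsf{succ}^n(1)$ and use (G4). Let $(b_{y,x})_{x\in P}$ be the family obtained from the limit $\Psi_y$.

Fix a strict well-ordering $\lhd$ of the set $P$. Let $w_x(x')$ be $1$ if $x\lhd x'$, and $0$ otherwise. Put
$$e^*=\mathrm{code}\big(x\mapsto\mathrm{code}(w_x)\big).$$
Let $P_0$ be a countable subset of $P$ which contains $e^*$ and is closed under the function symbols and constants of $L$.

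The Rasiowa–Sikorski lemma [12] says that, given countably many subsets of a nontrivial Boolean algebra each with join $\top$, some ultrafilter meets them all. So there are an ultrafilter $G$ on $\mathbb B$ and a map $s:P_0\to P$ with $b_{y,s(y)}\in G$ for all $y\in P_0$.

Write $a=_Gb$ if $|a\approx b|\in G$. This is a congruence on $P$ for the symbols of $L$, and $0\ne_G1$. By the choice of $s$,
$$\mathrm{code}(f)\cdot y\ =_G\ f(s(y))\qquad(f\in P^P,\ y\in P_0).\tag{4.2}$$

Make $P_0/{=_G}$ an $L$-structure by declaring an atomic formula true when its Boolean value lies in $G$. The same description then holds for all quantifier-free formulas. So this structure satisfies every asserted first-order sentence. It therefore yields a general model of $\Theta$, whose domain consists of the classes of those $y\in P_0$ with $|Ny|\in G$.

For such $y$, Lemma 4.5 and (4.2) give $s(y)=_Gy$. Hence $s$ is injective on any set of representatives for the domain. For representatives $y$ and $y'$, two uses of (4.2) give
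$$(e^*\cdot y)\cdot y'\ =_G\ \mathrm{code}(w_{s(y)})\cdot y'\ =_G\ w_{s(y)}(s(y')).$$
So the relation coded by $e^*$ holds of their classes iff $s(y)\lhd s(y')$. This is a well-ordering of the domain, and the model is anchored. ∎

### 4.6 Proofs of the main theorems

Let $\theta_{\mathrm{wf}}$ be the following second-order sentence, in which sets and functions are coded by binary relations:

> For every strict linear order $X$ of the domain in which each nonempty set has a least element, there is a total function $h$ such that $x\in y$ implies $X(hx,hy)$.

In an anchored general model of $\theta_{\mathrm{wf}}$, the relation $\in$ is well-founded: take $X$ to be the actual well-ordering.

The sentence holds in the standard model $(\omega,<)$. It also holds in the standard model $(H_{\omega_1},\in)$ of hereditarily countable sets. There every well-ordering of the domain has length at least $\omega_1$, while all ranks are countable.

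For a $\Sigma_1$ sentence $\psi$ of set theory, let $\Gamma[\psi]$ be the finite theory $\Gamma_\Theta$, where $\Theta$ consists of $\theta_{\mathrm{wf}}$, extensionality, and $\psi$.

**Lemma 4.8.** If $\psi$ is true, then $\Gamma[\psi]$ has a nontrivial full model. If $\Gamma[\psi]$ has a nontrivial full model with $|P_\beta|\not\to(\omega)^{<\omega}_\omega$, then $\psi$ is true.

*Proof.* A true $\Sigma_1$ sentence holds in $H_{\omega_1}$: collapse a countable elementary submodel of a transitive set in which it holds. So Proposition 4.2(1) gives the first statement.

For the second, Proposition 4.2(2) gives a well-founded extensional model of $\psi$. This model is isomorphic to a transitive set, and $\Sigma_1$ sentences persist upward from transitive sets. ∎

*Proof of Theorem 1.2.* The partition relation implies completeness by Theorem 3.2. Completeness implies compactness because derivations are finite.

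Now suppose that no $\kappa$ satisfies $\kappa\to(\omega)^{<\omega}_\mu$. Take individual constants $d_n$, and let
$$\Theta=\{\theta_{\mathrm{wf}}\}\cup\{d_{n+1}\in d_n:n<\omega\}.$$
This set has no anchored general model. By Proposition 4.2(2), $\Gamma_\Theta\cup\Delta_\mu\models1\le0$. But every finite subset of $\Theta$ has a standard model on $(\omega,<)$. By Proposition 4.2(1), no finite subset of $\Gamma_\Theta\cup\Delta_\mu$ entails $1\le0$. So compactness fails. ∎

*Proof of Theorem 1.1.* The equivalence of (1), (2), and (5) is Theorem 1.2 for $\mu=\omega$. The implications (2)⇒(3)⇒(4) are clear.

Suppose that (1) fails. By Lemma 4.8,
$$\Gamma[\psi]\models1\le0\quad\text{iff}\quad\psi\text{ is false}.$$
Every $\Sigma^1_2$ sentence is effectively equivalent to a $\Sigma_1$ sentence of set theory [9, Chapter 25]. So the consequence relation is $\Pi^1_2$-hard, and (4) fails. The theories $\Gamma[\psi]$ have one base type, and only $\rho$ takes a function as an argument. ∎

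## 5 Variations and Extensions

### 5.1 A single inference, and the size of countermodels

**Corollary 5.1.** There is a finite base-variable theory $\Gamma^*$ for which ZFC proves the following.

1. $\Gamma^*\nvdash1\le0$.
2. $\Gamma^*\models1\le0$ iff the ω-Erdős cardinal does not exist.
3. If $\kappa(\omega)$ exists, then the least size of the base preorder of a nontrivial full model of $\Gamma^*$ is at least $\kappa(\omega)$ and at most $2^{\kappa(\omega)}$.

*Proof.* Let $\psi_n$ be a $\Sigma_1$ sentence saying that program $n$ halts. By the recursion theorem, there is a program $n$ which searches for a derivation of $1\le0$ from $\Gamma[\psi_n]$ and halts iff it finds one. Put $\Gamma^*=\Gamma[\psi_n]$.

If this program halted, then $\psi_n$ would be true. So $\Gamma^*$ would have a nontrivial full model, contrary to soundness. Thus (1) holds and $\psi_n$ is false.

By Lemma 4.8, every nontrivial full model of $\Gamma^*$ has $|P_\beta|\to(\omega)^{<\omega}_\omega$. If $\kappa(\omega)$ exists, then Theorem 3.2 and (1) provide such a model with $|P_\beta|\le2^{\kappa(\omega)}$. This proves (2) and (3). ∎

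### 5.2 Tags only at base arguments

The tag on $\rho$ is essential. Without such tags, we have an ordered relative of the theorem of Brown and Smolka [4].

**Proposition 5.2.** Suppose that every tagged constant has a type $\beta\to\tau$ with $\beta$ a base type. Then, with no large cardinal assumption, $\Gamma\models t\le u$ iff $\Gamma\vdash t\le u$, for all base-variable theories $\Gamma$ and applicative terms $t,u$.

*Proof.* Let $A_\sigma$ be the set of terms of type $\sigma$ up to βη-conversion, preordered by derivability from $\Gamma$. Define $j$ as in Lemma 2.3, but at function types let $r$ be any left inverse of $j$.

We show by induction that $j$ is injective and preserves and reflects the order; in particular, the left inverses exist. Preservation follows from (point). If $j(t)\le j(u)$, evaluate both sides at $j(v)$ for a fresh variable $v$. We get $j(tv)\le j(uv)$, and so $\Gamma\vdash tv\le uv$ by induction. Then (abs) and η-conversion give $\Gamma\vdash t\le u$. Injectivity is proved in the same way, with equality.

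In Lemma 2.3, the tag on a constant of type $\sigma\to\tau$ needed only that $r_\sigma$ and $j_\tau$ be monotone. Here $r_\sigma$ is the identity. The rest of that proof is unchanged. It gives a full model of $\Gamma$ in which every true inequality between applicative terms is derivable. ∎

### 5.3 A variable of function type

The example in [11] shows that one particular system is incomplete when variables of function type are allowed. Our construction shows that no effective system can replace it.

**Proposition 5.3.** If hypotheses may also contain one variable of type $\beta\to\beta$, then consequence is not compact over countable signatures, and consequence from finitely many hypotheses is $\Pi^1_2$-hard. This holds whether or not $\kappa(\omega)$ exists.

*Proof.* With a variable $g:\beta\to\beta$, add to $\Gamma_0$ the assertion of
$$Ny\supset(\mathsf{app}(\rho g)\,y\approx gy).$$
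The models of Section 4.3 satisfy it. In the proof of Proposition 4.2(2), take any ultrafilter $G$ and put $s(y)=y$. The new assertion, with $g=\mathsf{in}\circ f$, gives (4.2) whenever $|Ny|\in G$. These were the only instances of (4.2) that we used. So Proposition 4.2(2) now holds for $\mu=\omega$ without the partition hypothesis, and Section 4.6 applies. ∎

### 5.4 Weakly complete structures

The theorem of [11] concerns *weakly complete* structures, in which any two elements of a base preorder have an upper bound and a lower bound. Let $\Gamma'$ extend $\Gamma$ by new untagged constants $\mathsf{ub}$ and $\mathsf{lb}$ for each base type, together with
$$x\le\mathsf{ub}\,x\,y,\qquad y\le\mathsf{ub}\,x\,y,\qquad\mathsf{lb}\,x\,y\le x,\qquad\mathsf{lb}\,x\,y\le y.$$
The weakly complete full models of $\Gamma$ are exactly the reducts of the full models of $\Gamma'$. Also, $\Gamma'$ is a base-variable theory if $\Gamma$ is. The models built in Section 4.3 have a top and a bottom, so they are weakly complete.

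It follows that Theorems 1.1 and 1.2 hold for consequence in weakly complete full structures, with derivability from $\Gamma'$ in place of derivability from $\Gamma$.

## 6 Conclusion

For applicative inequalities over countable signatures, we have found three cases. With base-type variables in the hypotheses and tags only at base arguments, completeness is a theorem of ZFC. With a variable of function type, ZFC proves that there is no effective axiomatization. With base-type variables and a monotone functional, completeness is equivalent to the existence of the ω-Erdős cardinal.

Two questions remain. First, when that cardinal does not exist, we have only a lower bound on the complexity of consequence, and we do not know its exact degree. Second, Theorem 3.2 concerns applicative conclusions. Our proof does not show that the embedding of Lemma 2.3 commutes with abstraction over variables of function type. We do not know whether the same cardinal gives completeness for base-variable theories when the conclusion is an arbitrary inequality between λ-terms.
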